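# Fusing Reward and Dueling Feedback with the Optimal Constant and a Sharp Second-Order Term

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic $K$-armed bandits in which every round yields one reward and one duel. The best algorithm known for this model, due to Wang et al. (2025), matches the instance-dependent lower bound $\Gamma\log T$ only up to a constant factor, and only if the optimal arm is the best opponent of every other arm. We give a horizon-free algorithm that attains the exact coefficient $\Gamma$ on every instance, and we determine the cost of attaining it uniformly over instances. Let $H\log T$ be the order of the regret without fusion. Our regret is at most
$$\Gamma\log T+\tilde O\big(H\,\big[(\log T)^{2/3}+\sqrt{K\log T}\,\big]\big),$$
where $\tilde O$ hides only a logarithm of $K$, of $\log T$ and of an inverse gap. A lower bound shows that both correction terms are necessary. For fixed $K\ge3$, the order $(\log T)^{2/3}$ is exact. The same algorithm has worst-case regret $O(\sqrt{KT})$. When one feedback type is free, a simpler algorithm has an explicit regret bound independent of $T$.

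## 1 Introduction

Ratings and pairwise comparisons are often collected side by side, for instance in recommendation and in the evaluation of language models. Wang et al. (2025) modeled this as the *dueling-reward multi-armed bandit* (DR-MAB). In each round the learner pulls one arm and duels one pair. The two resulting regrets are added with weights $\alpha$ and $1-\alpha$.

Their lower bound says that each suboptimal arm must be ruled out at the cheapest available rate. That rate comes either from pulling the arm or from dueling it against some better arm. Their main theorem concerns the algorithm DecoFusion, which mixes pulls with duels against the apparent winner. Its leading coefficient is always larger than the optimal one, and the ratio is unbounded even for three arms (Section 4.3). They left open how to match the general lower bound.

For structured bandits, general methods attain the optimal coefficient asymptotically under regularity conditions (Graves and Lai, 1997; Combes et al., 2017; Dong and Ma, 2022). Wagenmaker and Foster (2023) obtain finite-time bounds within a factor $1+\epsilon$ of it. These results do not identify how fast the optimal coefficient can be approached in DR-MAB. Appendix A discusses related work. We ask:

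*Can one algorithm pay exactly the cheapest rate for every arm? How much extra regret is needed to discover which feedback is the cheapest?*

**Technical challenges.** An arm can be tested in $K$ ways, and each test has an unknown information yield and an unknown price. A duel between two suboptimal arms reveals its yield but not its price, because the price depends on how both arms fare against the optimal arm. Yields and prices must all be learned with $o(\log T)$ regret, without knowing $T$ or the gaps.

### 1.1 Contributions

Table 1 summarizes the results. Here $L=\log T$. The coefficients $\Gamma$ and $H$ and the logarithmic factor $\Lambda$ are defined in Section 2.

**Table 1.** Regret bounds for DR-MAB with $0<\alpha<1$.

| Algorithm | Regret bound |
|---|---|
| No fusion | $O(HL)$ and $O(\sqrt{KT})$ |
| DecoFusion (Wang et al., 2025) | $(1+\epsilon)\Gamma_{\rm Deco}L$ plus instance-dependent terms, with $\Gamma_{\rm Deco}>\Gamma$ |
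| CertFusion (Theorem 4.1) | $\Gamma L+O\big(H[(L^2\log K)^{1/3}+\Lambda\sqrt{KL}]\big)$ and $O(\sqrt{KT})$ |
| Any algorithm, on some instance (Theorem 2.2) | $\Gamma L+\Omega\big(H\min\{L,\ L^{2/3}+\sqrt{KL}\}\big)$ |

Section 2 states the second-order lower bound. The term $L^{2/3}$ is the cost of deciding between rewards and duels. The term $\sqrt{KL}$ is the cost of finding the best opponents.

Section 3 is a warm-up on $\alpha\in\{0,1\}$. DecoFusion already has bounded regret there. We make the bound explicit and combine it with a worst-case guarantee.

Section 4 contains the main result. It holds at every horizon with a universal constant. It makes no assumption on the best opponents, and the cheapest test need not be unique.

## 2 Model Formulation

There are $K\ge2$ arms with Bernoulli rewards and distinct means $\mu_k\in(0,1)$. Arm $k$ beats arm $\ell$ with probability $\nu_{k,\ell}=1-\nu_{\ell,k}\in(0,1)$, and $\nu_{k,\ell}>1/2$ exactly when $\mu_k>\mu_\ell$. For the analysis we label the arms so that $\mu_1>\dots>\mu_K$. The learner does not know this labeling. In round $t$ it pulls $k_t$, duels $(k_{1,t},k_{2,t})$, and sees both outcomes. All outcomes are drawn independently.

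**Regret objective.** Let $\Delta^R_k=\mu_1-\mu_k$ and $\Delta^D_k=\nu_{1,k}-1/2$. For a known weight $\alpha\in[0,1]$,
$$R_T=\sum_{t=1}^T\Big(\alpha\Delta^R_{k_t}+(1-\alpha)\frac{\Delta^D_{k_{1,t}}+\Delta^D_{k_{2,t}}}2\Big).$$

**Tests.** Each arm $k$ has $K$ *tests*. Test $0$ pulls $k$ and has mean $p_{k,0}=\mu_k$. For an arm $\ell\ne k$, test $\ell$ duels $k$ against $\ell$ and records whether $k$ wins, so its mean is $p_{k,\ell}=\nu_{k,\ell}$.

Write $\mathrm{kl}$ for the Bernoulli relative entropy, and let $\mathrm{kl}_-(p,q)=\mathrm{kl}(p,q)\mathbf 1\{p<q\}$. The *price* $w$ and the *information* $d$ of a test are
$$w_{k,0}=\alpha\Delta^R_k,\qquad w_{k,\ell}=(1-\alpha)\frac{\Delta^D_k+\Delta^D_\ell}{2},\qquad d_{k,0}=\mathrm{kl}(\mu_k,\mu_1),\qquad d_{k,\ell}=\mathrm{kl}_-(\nu_{k,\ell},\tfrac12).\tag{1}$$
For $k\neq1$, the tests with positive information are $a=0,1,\dots,k-1$. We call $w_{k,a}/d_{k,a}$ the *rate* of the test. Define
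$$\gamma_k=\min_{0\le a<k}\frac{w_{k,a}}{d_{k,a}},\qquad \Gamma=\sum_{k\ne1}\gamma_k,\qquad H=\sum_{k\ne1}\Big(\frac{\alpha}{\Delta_k^R}+\frac{1-\alpha}{\Delta_k^D}\Big),$$
$$\eta=\min\Big\{1-\mu_1,\ \min_{k\ne1}\Delta^R_k,\ \min_{k\ne1}\Delta^D_k\Big\},\qquad L=\log T,\qquad \Lambda=\log(KL/\eta).$$
We have $K-1\le H\le K/\eta$, and Pinsker's inequality gives $\Gamma\le H/2$. The letters $c,C$ denote positive constants that may change from line to line.

**Fallback algorithms.** We use two published horizon-free algorithms as black boxes. They are Tsallis-INF for rewards (Zimmert and Seldin, 2021, Theorem 1) and Versatile-DB for duels with a Condorcet winner (Saha and Gaillard, 2022, Theorem 3 and Corollary 1). For every $U$, the expected regret of each over its first $U$ rounds is at most
$$C\min\Big\{\sqrt{KU},\ \sum_{k\ne1}\frac{\log(e+U)}{\Delta_k}\Big\}.\tag{2}$$
Here $C$ is universal, and $\Delta_k$ is $\Delta_k^R$ or $\Delta_k^D$ respectively. We keep one copy of each, pause and resume it as needed, and show it only its own observations.

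### 2.1 Lower Bound

An algorithm is *consistent* if $\mathbb E[R_T]=o(T^s)$ for every $s>0$ on every instance. The first-order bound is due to Wang et al.

**Proposition 2.1** (Wang et al., 2025, Theorem 2.3). *Every consistent algorithm satisfies $\liminf_{T\to\infty} \mathbb E[R_T]/\log T\ge\Gamma$.*

Their printed formula omits the factor $1/2$ in $w_{k,\ell}$, although their definition of regret contains it. We follow the definition, and Appendix B includes the short proof in this normalization. The next bound is new.

**Theorem 2.2.** *Fix $\alpha\in(0,1)$. There are $c,C>0$, depending only on $\alpha$, such that the following holds for all $K\ge3$ and $T\ge K^C$. For every algorithm, even one that knows $T$, some instance with $\eta\ge L^{-2}$ has*
$$\mathbb E[R_T]\ \ge\ \Gamma L+cH\min\big\{L,\ L^{2/3}+\sqrt{KL}\big\}.$$

The proof is in Appendix B. To see the exponent $2/3$, suppose that pulling $k$ and dueling $(k,2)$ have rates within $\epsilon$ of each other. Which is cheaper depends on $\nu_{1,k}$, and this is observed only through a third, more expensive test. The learner must spend about $\epsilon^{-2}$ on that test or risk losing $\epsilon L$. The two costs balance at $\epsilon=L^{-1/3}$.

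## 3 FreeFusion: Fusing Reward and Dueling When One Is Free

This section treats $\alpha\in\{0,1\}$, where $\Gamma=0$. It introduces a device that we use again in Section 4: play the fallback until some arm has been certified. By (2), a polynomial waiting time costs only $H$ times a logarithm.

### 3.1 Algorithm Design of FreeFusion

The free channel cycles through all arms if $\alpha=0$, and through all pairs of distinct arms if $\alpha=1$. In round $t$, form empirical means from the first $i_t=\lfloor (t-1)/K^2\rfloor$ free samples of each arm or pair. Put $r_t=\sqrt{2\log(Kt)/i_t}$.

When $i_t\ge1$, an arm $b$ is *certified* if for all $k\ne b$,
$$\hat\mu_b-\hat\mu_k>2r_t\quad(\text{if }\alpha=0),\qquad\qquad \hat\nu_{b,k}>\tfrac12+r_t\quad(\text{if }\alpha=1).$$
If an arm $b$ is certified, the paid channel pulls $b$ or duels $(b,b)$. Otherwise it advances its fallback by one round.

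### 3.2 Regret Analysis of FreeFusion

**Theorem 3.1.** *For $\alpha\in\{0,1\}$ and all $T$, FreeFusion satisfies $\mathbb E[R_T]\le C\min\{H\log(K/\eta),\sqrt{KT}\}$ with a universal constant $C$.*

The proof is in Appendix C.1.

## 4 CertFusion: Fusing Reward and Dueling via the Cheapest Certificate

From now on $0<\alpha<1$. We explain the ideas in Section 4.1, specify the algorithm in Section 4.2, and state its guarantee in Section 4.3.

### 4.1 High-Level Ideas and Technical Challenges

**Certify, then exploit.** Before exploiting an arm for $2^j$ rounds, the algorithm collects about $\log 2^j$ units of evidence against every other arm. Finding a candidate cheaply and then verifying it follows Karnin (2016), Lattimore and Szepesvári (2017), and Dong and Ma (2022). Evidence is measured by empirical divergence, as in Honda and Takemura (2010) and Komiyama et al. (2015).

**Prices and information are learned differently.** All prices are determined by $2(K-1)$ gaps, which we estimate by direct sampling. Estimating the information of all $K^2$ tests in the same way would be too costly. We learn it during verification instead, by choosing the test with the smallest optimistic rate.

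**Evidence is kept and estimates are discarded.** Estimates are renewed whenever $\log t$ doubles, so early errors do not persist. Evidence carries over, so the leading term is paid only once.

### 4.2 Algorithm Design of CertFusion

A subroutine, the *certifier*, makes queries and outputs $b_j\in\{1,\dots,K\}\cup\{\bot\}$ in each epoch $j=1,2,\dots$. A query is one pull or one duel. It occupies one round, during which the fallback plays the other channel. The certifier sees only the outcomes of its own queries.

For $B=1,2,4,\dots$, *block $B$* consists of the epochs $B/2<j\le B$. The evidence threshold of epoch $j$ is $\tau_j=\log(j^22^j)$.

> **Algorithm 1: CertFusion**
>
> Set the evidence $V_k\gets0$ for all $k$. For each block $B=1,2,4,\dots$:
>
> 1. Call a scale $n$ *admissible* if $100K\log^2n\le B$. Run Screen$(n)$ at the admissible scales among $KB,(KB)^2,(KB)^4,\dots$ in this order, stopping at the first acceptance.
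> 2. If a scale is accepted, let $b$ be its candidate and run Price.
> 3. For each epoch $j$ of the block:
>    - If a scale was accepted and the block has not been abandoned, run Refute$(j)$.
>    - Set $b_j=b$ if Refute$(j)$ was completed, and $b_j=\bot$ otherwise.
>    - For $2^j$ rounds, pull $b_j$ and duel $(b_j,b_j)$. If $b_j=\bot$, play both fallbacks instead.

At scale $n$ we write
$$\lambda=\log n,\qquad N=n^{10},\qquad r_i=\sqrt{40\lambda/i},\qquad \beta=120\lambda^2.$$
Each call of Screen or Price uses new samples. Refute uses its own samples and keeps them until the block ends.

#### 4.2.1 Screening

Screen$(n)$ finds a candidate and rough gap estimates. Its first step is successive elimination (Even-Dar et al., 2006).

1. Start with all arms active. For $i=1,\dots,N$, pull each active arm once. If the empirical mean of an active arm $k$ trails the largest active one by at least $4r_i$, record this difference as $\tilde\Delta^R_k$ and deactivate $k$. Reject unless exactly one arm $b$ survives. Let $\hat\mu$ be the mean of its $N$ rewards.
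2. For each $k\ne b$, duel $(b,k)$ until, after $i$ duels, the winning frequency of $b$ exceeds $1/2$ by at least $4r_i$. Record this excess as $\tilde\Delta^D_k$. Reject if this has not happened after $N$ duels.
3. Accept if $\hat\mu$, $1-\hat\mu$ and all recorded gaps are at least $2/n$. Otherwise reject.

On acceptance, put $m=\hat\mu-n^{-4}/2$.

#### 4.2.2 Pricing

Let $u=(B^2\log K)^{1/3}$. For each $k\ne b$, Price does the following.

- It pulls $k$ exactly $\lceil u/(\tilde\Delta^R_k)^2\rceil$ times, and estimates the reward gap by $\hat\mu$ minus the sample mean.
- It duels $(b,k)$ exactly $\lceil u/(\tilde\Delta^D_k)^2\rceil$ times, and estimates the dueling gap by the winning frequency of $b$ minus $1/2$.

Each estimate is clipped to $[\tilde\Delta/2,3\tilde\Delta/2]$, where $\tilde\Delta$ is the corresponding recorded gap. Call the results $\hat\Delta^R_k$ and $\hat\Delta^D_k$, and set $\hat\Delta^D_b=0$. Substituting them in (1) gives estimated prices $\hat w_{k,a}$.

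#### 4.2.3 Refutation

Put $q_0=m$ and $q_\ell=1/2$ for $\ell\ge1$. Let $M_{k,a}$ be the number of times Refute has performed test $a$ of arm $k$ in this block. A duel performed for arm $k$ is not credited to its opponent. Let $\hat p_{k,a}(i)$ be the mean of the first $i$ outcomes, and set
$$I_{k,a}=\max_{1\le i\le M_{k,a}} i\,\mathrm{kl}_-\big(\hat p_{k,a}(i),q_a\big),$$
with $I_{k,a}=0$ if $M_{k,a}=0$. Let $V_k^\circ$ be the value of $V_k$ at the start of the block.

Refute$(j)$ handles the arms $k\neq b$ in turn. While
$$V_k^\circ+\sum_aI_{k,a}-22K\lambda<\tau_j,\tag{3}$$
it selects
$$a\in\arg\min_{a'}\ \frac{\hat w_{k,a'}\,M_{k,a'}}{\big(\sqrt{I_{k,a'}}+\sqrt\beta\big)^2}.\tag{4}$$
If $M_{k,a}=N$, it abandons the block. Otherwise it performs the selected test. As soon as (3) fails, it sets $V_k\gets\tau_j$ and moves to the next arm.

### 4.3 Regret Analysis of CertFusion

**Theorem 4.1.** *There is a universal constant $C$ such that, for every $\alpha\in(0,1)$, every instance and every $T\ge3$, CertFusion satisfies*
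$$\mathbb E[R_T]\ \le\ \Gamma L+CH\min\Big\{L,\ (L^2\log K)^{1/3}+\Lambda\sqrt{KL}\Big\}\tag{5}$$
*and $\mathbb E[R_T]\le C\sqrt{KT}$. In particular, $\mathbb E[R_T]/\log T\to\Gamma$ on every instance.*

The proof, in Appendix C.2, rests on two claims. First, the total evidence ever gathered against the optimal arm has a bounded exponential moment, so wrong exploitation costs $O(1)$. Second, rule (4) buys $D$ units of evidence against arm $k$ for $\gamma_kD$ plus lower-order terms, even when several tests are nearly tied.

**Optimality of the second-order term.** On instances with $\eta\ge L^{-2}$ we have $\Lambda\le3\log(KL)$. Theorems 2.2 and 4.1 therefore give the following.

**Corollary 4.2.** *Fix $\alpha\in(0,1)$. Let $\phi=\min\{L,L^{2/3}+\sqrt{KL}\}$ and*
$$\mathcal X(K,T)=\inf_{\text{algorithms}}\ \sup_{\text{instances with }\eta\ge L^{-2}}\ \frac{\mathbb E[R_T]-\Gamma\log T}{H}.$$
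*For $K\ge3$ and $T\ge K^C$ we have $c\,\phi\le\mathcal X(K,T)\le C\phi\log(KL)$, with constants depending only on $\alpha$. For fixed $K\ge3$, as $T\to\infty$,*
$$\mathcal X(K,T)=\Theta\big((\log T)^{2/3}\big).$$

**Comparison with DecoFusion.** The leading coefficient in Theorem 4.1 of Wang et al. (2025) is
$$\Gamma_{\rm Deco}=\sum_{k\ne1}\frac{\Delta^R_k/\alpha+\Delta^D_k/(1-\alpha)}{\max\{d_{k,0}/\alpha^2,\ d_{k,1}/(1-\alpha)^2\}}.$$
Its $k$th term exceeds the rate of test $0$ or of test $1$, according to which entry attains the maximum. Hence $\Gamma_{\rm Deco}>\Gamma$ on every instance.

The ratio is unbounded. Take $\alpha=1/2$, $\mu=(\frac12,\frac12-\delta,\frac12-2\delta)$, $\nu_{1,2}=\nu_{2,3}=\frac34$ and $\nu_{1,3}=\frac12+\delta$. As $\delta\to0$, $\Gamma_{\rm Deco}=\Theta(1/\delta)$ while $\Gamma=\Theta(1)$.

## 5 Conclusion

One horizon-free algorithm attains the optimal DR-MAB coefficient on every instance and keeps an $O(\sqrt{KT})$ worst-case bound. Its excess over $\Gamma\log T$, measured in units of $H$, has the optimal order for fixed $K\ge3$. For general $K$ it is optimal up to a factor $\log(K\log T)$.

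This second-order optimality is a worst-case statement, and individual instances may allow smaller remainders. We have not optimized the numerical constants. As specified, CertFusion plays its fallbacks until $\log T$ is a large multiple of $K\log^2K$, so we make no claim about its practical performance.

## Appendix A. Related Works

**Reward and dueling feedback.** The model, the first-order lower bound and the observation that regret is bounded for $\alpha\in\{0,1\}$ are due to Wang et al. (2025). Later work on hybrid feedback uses generalized linear models, for identification (Zeng et al., 2026) and for conversational regret (Zou et al., 2026).

For duels alone, Komiyama et al. (2015) attain the optimal coefficient with a known horizon. Komiyama et al. (2016) attain it for Copeland winners when the optimal allocation is unique. Saad et al. (2026) and Gharat et al. (2026) study identification from duels.

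**Instance-optimal structured bandits.** The coefficient $\Gamma$ is the value of the program of Graves and Lai (1997). Algorithms built around that program include those of Combes et al. (2017), Degenne et al. (2020), and Dong and Ma (2022). The last of these also falls back on a standard algorithm when its test fails.

Wagenmaker and Foster (2023) is the closest in aim. They show that learning the optimal allocation has its own statistical cost, which they bound through an allocation-estimation coefficient. Our contribution is the sharp uniform remainder for DR-MAB. We know of no earlier matching bounds of order $(\log T)^{2/3}$ in this model or in dueling bandits. For ordinary bandits, Ménard and Garivier (2017) combine asymptotic and worst-case optimality.

**Borrowed techniques.** The exponent $2/3$ arises as in hard partial-monitoring games (Bartók et al., 2014), with $\log T$ in the role of the horizon. Optimistic ratios like (4) are standard in budgeted bandits (Tran-Thanh et al., 2012). Adding evidence across blocks amounts to multiplying e-values (Grünwald et al., 2024). Bounded regret from free observations was studied by Degenne et al. (2018).

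## Appendix B. Proof of Lower Bound

Constants in this appendix may depend on $\alpha$. We use the divergence decomposition, Pinsker's inequality, and the Bretagnolle–Huber inequality $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Lattimore and Szepesvári, 2020, Chapters 14–15). Proposition 2.1 is trivial for $\alpha\in\{0,1\}$, so assume $0<\alpha<1$.

**Step 1. Information constraint and proof of Proposition 2.1.** In this appendix, $M_{k,0}$ counts all pulls of $k$ in $T$ rounds. For $1\le\ell<k$, $M_{k,\ell}$ counts all duels between $k$ and $\ell$. Put $M_k=\sum_{0\le a<k}M_{k,a}$. The *waste* of arm $k$ is
$$W_k=\sum_{0\le a<k}(w_{k,a}-\gamma_kd_{k,a})\,\mathbb E[M_{k,a}].$$
Every term of this sum is nonnegative. Dropping the regret of self-duels gives
$$\mathbb E[R_T]\ge\sum_{k\ne1}\gamma_k\sum_{a<k}d_{k,a}\mathbb E[M_{k,a}]+\sum_{k\ne1}W_k.\tag{6}$$

Fix $k\neq1$ and $0<\xi<\eta$. Define an alternative instance by $\mu'_k=\mu_1+\xi$ and $\nu'_{k,\ell}=1-\nu'_{\ell,k}=\frac12+\xi$ for $\ell<k$, leaving all else unchanged. It is a valid instance in which $k$ has moved to the top of the order. Let $d^\xi_{k,a}=\mathrm{kl}(p_{k,a},p'_{k,a})$.

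Let $A$ be the event that arm $1$ is pulled at most $T/2$ times. The regret is at least $\alpha\xi T/2$ on $A$ in the original instance, and on $A^c$ in the alternative. Bretagnolle–Huber gives
$$\sum_{a<k}d^\xi_{k,a}\mathbb E[M_{k,a}]\ge\log\frac{\alpha\xi T}{4(\mathbb E[R_T]+\mathbb E'[R_T])}.\tag{7}$$
For a consistent algorithm the right side is at least $(1-o(1))L$. Since $d^\xi_{k,a}\to d_{k,a}>0$ as $\xi\to0$, (6) proves Proposition 2.1.

**Step 2. Instance construction.** Let $f(x)=\mathrm{kl}(\frac12-x,\frac12)$. This function is convex and satisfies $2x^2\le f(x)\le4x^2$. Put $\Delta=(1-\alpha)/100$ and let $0<\epsilon\le\Delta/4$.

Take $\mu_1=1/2$ and distinct increasing reward gaps in $[\alpha/10,\alpha/5]$. The rate of test $0$ is then
$$z_k=\alpha\Delta^R_k/f(\Delta^R_k)\in[5/4,\,5].$$
Set $\nu_{\ell,k}=\frac12+\Delta$ for all $\ell<k$, with the following exceptions.

*Family I.* For each $k\ge3$, choose $\theta_k\in\{\pm1\}$ and set
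$$\nu_{1,k}=\tfrac12+\Delta+\theta_k\epsilon,\qquad \nu_{2,k}=\tfrac12+g_k,\qquad\text{where } g_k>0,\ \ f(g_k)=(1-\alpha)\Delta/z_k.$$
Test $2$ of arm $k$ has rate $z_k(1+\theta_k\epsilon/(2\Delta))$. All its other duels have rate at least $10$. So the cheapest test is $0$ if $\theta_k=1$, and $2$ if $\theta_k=-1$.

*Family II* (for $K\ge17$). Let $q=\lfloor(K-1)/2\rfloor\ge8$. Call arms $2,\dots,q+1$ *judges* and all later arms *targets*. Define $g>0$ by $f(g)=(1-\alpha)\Delta$. For each target $k$, choose a judge $\theta_k$, and for every judge $\ell$ set
$$\nu_{\ell,k}=\tfrac12+g+\epsilon\mathbf 1\{\ell=\theta_k\}.$$
Test $\theta_k$ has rate $f(g)/f(g+\epsilon)\le1-c\epsilon$. All other tests of $k$ have rate at least $1$.

In both families, all Bernoulli parameters lie in $[1/4,3/4]$, and $w_{k,a},d_{k,a}\in[c,C]$ for $a<k$. Also $\eta\ge c$ and $H\le CK$. For an arm $k$ carrying a parameter $\theta_k$, each use of a test other than the cheapest contributes at least $c\epsilon$ to the waste. In Family I, each use of test $1$ contributes at least $c$.

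**Step 3. Consequences of small regret.** Let $\phi=\min\{L,L^{2/3}+\sqrt{KL}\}$ and $0<\delta\le1$. Suppose that an algorithm satisfies
$$\mathbb E[R_T]\le\Gamma L+\delta H\phi\quad\text{on all instances with }\eta\ge L^{-2}.\tag{8}$$
Its regret on these instances is then at most $2HL\le2KL^3$.

Take $\xi=L^{-2}$, and let $T\ge K^C$ with $C$ large. The instances of Step 2 and their alternatives all have $\eta\ge L^{-2}$. Moreover $d^\xi_{k,a}\le(1+C/L)d_{k,a}$. So (7) gives $\sum_{a<k}d_{k,a}\mathbb E[M_{k,a}]\ge L-C\log(KL)$. By (6) and (8), every instance of either family satisfies
$$\sum_{k\ne1}W_k\le CK\big(\delta\phi+\log(KL)\big).\tag{9}$$

We also need a bound in probability. Let $h=\lfloor L/5\rfloor$. On $\{M_k<2h\}$, the likelihood ratio of the alternative to the original instance is at least $3^{-2h}\ge T^{-1/2}$. On the same event, the regret in the alternative is at least $\alpha\xi T/2$. Hence
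$$\mathbb P(M_k<2h)\le\sqrt T\cdot\frac{2KL^3}{\alpha\xi T/2}\le\frac18.\tag{10}$$

**Step 4. Waste in Family I.** Fix $k\ge3$ and all signs except $\theta_k$. Index its two values by $\pm$. Let $A=\{M_{k,2}\ge h\}$.

Under $+$, test $2$ is not the cheapest, so Markov's inequality gives $\mathbb P_+(A)\le CW_k^+/(\epsilon L)$. Under $-$, the event $A^c\cap\{M_k\ge2h\}$ forces at least $h$ uses of tests other than the cheapest. With (10), this gives $\mathbb P_-(A^c)\le\frac18+CW_k^-/(\epsilon L)$.

The two instances differ only in the duel $(1,k)$, so
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le C\epsilon^2\,\mathbb E_+[M_{k,1}]\le C\epsilon^2W^+_k.$$
By Pinsker's inequality,
$$\frac78\le\frac{C(W_k^++W_k^-)}{\epsilon L}+C\epsilon\sqrt{W_k^+}.$$
Thus $W_k^++W_k^-\ge c\min\{\epsilon L,\epsilon^{-2}\}$. Choose $\epsilon=(\Delta/4)L^{-1/3}$, average over all signs, and sum over $k$. Some instance then has $\sum_kW_k\ge cKL^{2/3}$.

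**Step 5. Waste in Family II.** Fix a target $k$ and all parameters except $\theta_k$. Let $\mathbb P_\ell$ correspond to $\theta_k=\ell$. Let $\mathbb P_0$ correspond to $\nu_{\ell,k}=\frac12+g$ for all judges $\ell$.

Stop the interaction at the end of the first round in which the running count $M_k$ is at least $2h$, or at $T$ if there is no such round. Let $M'_\ell$ count the duels between $k$ and judge $\ell$ until then. Each round has one duel, so $\sum_\ell M'_\ell\le2h$.

Markov's and Pinsker's inequalities, applied to the stopped history, give
$$\mathbb P_\ell(M'_\ell\ge h)\le\mathbb E_0[M'_\ell]/h+C\epsilon\sqrt{\mathbb E_0[M'_\ell]}.$$
The average over $\ell$ is at most $2/q+C\epsilon\sqrt{2h/q}$. This is at most $1/2$ for $\epsilon=c\min\{1,\sqrt{K/L}\}$ with $c$ small.

By (10), the event $\{M_k\ge2h,\ M'_\ell<h\}$ then has $\mathbb P_\ell$-probability at least $3/8$ on average over $\ell$. On this event, tests other than the cheapest are used at least $h$ times. So the average of $W_k$ is at least $c\epsilon L$. Averaging over all parameters and summing over the targets, some instance has $\sum_kW_k\ge cK\min\{L,\sqrt{KL}\}$.

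**Step 6. Conclusion.** Steps 4 and 5 give an instance with $\sum_kW_k\ge cK\phi$. For $K\le16$, Step 4 alone suffices because $\phi\le5L^{2/3}$.

Taking the exponent in $T\ge K^C$ large makes $\log(KL)/\phi$ as small as we wish, uniformly in $K\ge3$. For a small enough constant $\delta$, this contradicts (9). So (8) fails, which proves Theorem 2.2. ∎

## Appendix C. Proof of Upper Bounds

All constants in this appendix are universal. We realize the observations as independent i.i.d. sequences drawn in advance, with separate sequences for each fallback and each subroutine.

In both algorithms, the number $U$ of rounds given to a fallback is determined by the other observations. It is therefore independent of that fallback's own trajectory, and (2) applies conditionally on $U$.

### C.1 Regret Upper Bound for FreeFusion (Theorem 3.1)

Consider a round with $i_t\ge1$. By Hoeffding's inequality, the probability that some estimate has error above $r_t$ is at most $2K^2(Kt)^{-4}\le t^{-4}$.

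Outside this event, no arm other than $1$ can be certified. Arm $1$ is then certified if $4r_t<\eta$, which holds for all $t\ge C(K/\eta)^4$.

So wrong certificates cost at most $\sum_tt^{-4}\le2$ in expectation. The fallback plays $U\le T$ rounds, with $\mathbb E[U]\le C(K/\eta)^4$. The theorem follows from (2) and Jensen's inequality. ∎

### C.2 Regret Upper Bound for CertFusion (Theorem 4.1)

We begin with two deviation bounds. Consider an i.i.d. Bernoulli$(p)$ sequence with running means $\hat p(i)$, and let $q\in(0,1)$. Put $I(i)=\max_{1\le i'\le i}i'\,\mathrm{kl}_-(\hat p(i'),q)$.

**Lemma C.1.**

*(a) For $K$ independent sequences with $p_a\ge q_a$, we have $\mathbb P\big(\sum_aI_a(N)\ge y\big)\le(N+1)^{2K}e^{-y}$.*

*(b) Let $p<q$, $x>0$ and $v=1+\frac12\log\frac1{1-q}$. With probability at least $1-Ne^{-x}$, for all $i\le N$,*
$$\sqrt{i\,\mathrm{kl}(p,q)}\le\sqrt{I(i)}+2\sqrt{vx}.$$

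*Proof.* (a) This is the method of types. The probability that the first $i_a$ terms of sequence $a$ contain exactly $s_a$ ones is at most
$$\exp\big(-i_a\mathrm{kl}(s_a/i_a,p_a)\big)\le\exp\big(-i_a\mathrm{kl}_-(s_a/i_a,q_a)\big).$$
Multiply over $a$. Then take a union bound over the choices of $(i_a,s_a)_a$ with $\sum_ai_a\mathrm{kl}_-(s_a/i_a,q_a)\ge y$. There are at most $(N+1)^{2K}$ such choices.

(b) Let $Z$ be the log-likelihood ratio of $p$ to $q$ for one sample, and let $d=\mathrm{kl}(p,q)$. Then $\mathbb EZ=d$, $\mathbb Ee^{-Z}=1$ and $Z\le\log\frac1{1-q}$. With $\varphi(z)=e^{-z}-1+z$, we get $\mathbb E\varphi(Z)=d$.

Let $\theta\in[0,1]$. For $z\le0$, the power series gives $\varphi(\theta z)\le\theta^2\varphi(z)$. For $z\ge0$, we have $z^2/(2+z)\le\varphi(z)\le z^2/2$, so $\varphi(\theta z)\le\theta^2(1+z/2)\varphi(z)$. Therefore
$$\mathbb Ee^{-\theta Z}=1-\theta d+\mathbb E\varphi(\theta Z)\le\exp(-\theta d+v\theta^2d).$$

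If $id\le4vx$, the claim for $i$ is trivial. Otherwise apply Chernoff's bound with $\theta=\sqrt{x/(vid)}\le1$. With probability at least $1-e^{-x}$, the sum $S_i$ of the first $i$ log-likelihood ratios satisfies
$$S_i\ge id-2\sqrt{v\,id\,x}\ge\big(\sqrt{id}-2\sqrt{vx}\big)^2.$$
Finally, $S_i=i[\mathrm{kl}(\hat p(i),q)-\mathrm{kl}(\hat p(i),p)]\le I(i)$, because the bracket is nonpositive when $\hat p(i)\ge q$. A union bound over $i$ finishes the proof. ∎

*Proof of Theorem 4.1.*

**Step 1. Preliminaries.** Epoch $j$ begins after at least $2^j-2$ rounds. So only epochs $j\le J:=\lfloor\log_2(T+1)\rfloor$ matter, and their blocks satisfy $B<2J\le4L$. We charge the algorithm for all queries through epoch $J$. The regret has three sources: queries, exploitation of a wrong arm, and the fallbacks.

In block $B$ we have $\tau_j\le2B$. Any scale $n$ that the block tries satisfies $n\ge KB$ and $100K\lambda^2\le B$. These imply
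$$\lambda\ge5,\qquad n\ge10^4,\qquad K\le B\le n/2,\qquad r_N\le n^{-4}/2,\qquad n^{13}\le2^{B/8}.$$

A *run* at scale $n$ means the screening at that scale, together with the block's pricing and refutations if it accepts. Since $u\le B$, a run makes at most
$$2KN+2K(1+un^2)+K^2N\le n^{13}$$
queries. Each query costs at most $1$.

Define
$$\psi(x)=\min\big\{x,\ (x^2\log K)^{1/3}+\Lambda\sqrt{Kx}\big\}.$$
Since $\sqrt2\,\psi(x)\le\psi(2x)\le2\psi(x)$, the sum of $\psi(B)$ over the relevant blocks is at most $C\psi(L)$.

**Step 2. Wrong exploitation costs $O(1)$.** Let $D\in[0,2B]$ be the increase of $V_1$ over the whole of block $B$. Condition on the earlier blocks.

Suppose the block accepts a scale $n$ with $m>\mu_1$. Then the mean of some arm's $N$ screening rewards exceeds its expectation by $n^{-4}/2$. By Hoeffding's inequality, this has probability at most $\sum_nKe^{-n^2/2}\le e^{-2B}/B$, where the sum is over the admissible scales.

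If no scale is accepted, or if $b=1$, then $D=0$. In the remaining case $b\ne1$ and $m\le\mu_1$, so every test of arm $1$ has $p_{1,a}\ge q_a$. For $y>0$, the event $D\ge y$ requires $\sum_aI_{1,a}\ge y+22K\lambda$.

Condition also on the screening and pricing. Since $(N+1)^{2K}\le n^{21K}$, Lemma C.1(a) bounds the probability of this event by $n^{-K}e^{-y}\le e^{-y}/(4B^2)$. Altogether,
$$\mathbb E[e^D\mid\text{earlier blocks}]\le1+\int_0^{2B}\frac{dy}{4B^2}+e^{2B}\cdot\frac{e^{-2B}}B\le1+\frac2B.$$
Multiplying over $B=1,2,4,\dots$ shows that the limit $V_1^\infty$ of the nondecreasing variable $V_1$ satisfies $\mathbb Ee^{V_1^\infty}\le e^4$.

If $b_j\notin\{1,\bot\}$, then $V_1^\infty\ge\tau_j$. By Markov's inequality, the expected regret of wrong exploitation is at most $\sum_j2^je^{4-\tau_j}=e^4\sum_jj^{-2}\le C$.

**Step 3. Accuracy of screening.** For a run at scale $n$, let $\mathcal G$ be the event that, for all $i\le N$, each of the following is within $r_i$ of its expectation:

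- the mean of the first $i$ screening rewards of each arm;
- the winning frequency in the first $i$ screening duels of each pair $(1,k)$.

Hoeffding's inequality gives $\mathbb P(\mathcal G^c)\le4KNn^{-80}$.

On $\mathcal G$, arm $1$ is never deactivated, so the only possible candidate is $b=1$. Each observed gap is within $2r_i$ of the corresponding true gap $\Delta$. This has four consequences.

(i) A recorded gap is at least $4r_i$, so $\Delta\in[\tilde\Delta/2,3\tilde\Delta/2]$.

(ii) A gap is recorded at the latest when $r_i\le\Delta/6$, that is, within $\lceil1440\lambda/\Delta^2\rceil$ samples. So the screening queries cost at most $CH\lambda$.

(iii) If $n\ge3/\eta$, the screening accepts. Indeed, the sample counts in (ii) are below $N$, and each $\tilde\Delta\ge2\Delta/3\ge2/n$. Also $\mu_1\in[3/n,1-3/n]$ and $|\hat\mu-\mu_1|\le1/n$.

(iv) If the screening accepts, then all true gaps and $1-\mu_1$ are at least $1/n$, and $\mu_1-n^{-4}\le m\le\mu_1$.

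In case (iv), $\partial_q\mathrm{kl}(\mu_k,q)\le1/(1-q)\le n$ on $[m,\mu_1]$, while $d_{k,0}\ge2/n^2$. Hence
$$\mathrm{kl}(\mu_k,m)\ge d_{k,0}-n^{-3}\ge(1-1/n)\,d_{k,0}.\tag{11}$$

**Step 4. Clean and exceptional runs.** For each $k\ne1$, fix a test $a_k$ attaining $\gamma_k$. Call a run *clean* if $\mathcal G$ holds and, in case of acceptance, the following holds for all $k\ne1$ throughout the refutations:
$$(1-1/n)\,d_{k,a_k}M_{k,a_k}\le\big(\sqrt{I_{k,a_k}}+\sqrt\beta\big)^2.\tag{12}$$

Condition on an accepted screening that satisfies $\mathcal G$. Then $p_{k,a_k}<q_{a_k}\le1-1/n$. Apply Lemma C.1(b) with $x=40\lambda$, noting that $4vx\le(4+2\lambda)40\lambda\le\beta$. Together with (11), it shows that (12) fails with probability at most $KNn^{-40}$. So a run is unclean with probability at most $n^{-28}$.

Let $n_B$ be the first term of $KB,(KB)^2,(KB)^4,\dots$ that is at least $3/\eta$. Then $n_B\le\max\{KB,9/\eta^2\}$, so $\log n_B\le C\Lambda$.

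Call a run *exceptional* if it is unclean or has $n>n_B$. By (iii), a run with $n>n_B$ is started only if the run at scale $\sqrt n$ was unclean. This has probability at most $n^{-14}$. The expected number of queries in the exceptional runs of block $B$ is therefore at most
$$\sum_nn^{13}\big(n^{-28}+n^{-14}\big)\le C/B.\tag{13}$$
This sums to $O(1)$ over all blocks.

**Step 5. Accuracy of prices.** Condition again on an accepted screening that satisfies $\mathcal G$. By (i), the pricing queries cost at most $CHu$. Let $\zeta$ be the largest of the $2(K-1)$ relative errors $|\hat\Delta/\Delta-1|$.

Before clipping, each signed relative error is the sum of two parts. One is a centered sub-Gaussian variable with variance proxy at most $\tilde\Delta^2/(4u\Delta^2)\le1/u$. The other, present only for rewards, is a bias of size at most $r_N/\Delta\le n^{-3}$. Clipping cannot increase the error, by (i). Thus
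$$\mathbb E[\zeta\mid\text{screening}]\le\sqrt{2\log(4K)/u}+n^{-3}\le Cu/B.\tag{14}$$

Clipping also ensures that $\hat\Delta/\Delta\in[1/3,3]$. Each ratio $\hat w_{k,a}/w_{k,a}$ is a weighted average of such ratios. Therefore
$$\rho:=\frac1{1-1/n}\cdot\frac{\max_{k,a}\hat w_{k,a}/w_{k,a}}{\min_{k,a}\hat w_{k,a}/w_{k,a}}\ \le\ \min\{10,\ 1+C(\zeta+1/n)\}.\tag{15}$$

**Step 6. Cost of refutation.** Consider a clean accepted run and an arm $k\ne1$. Whenever (4) selects a test $a$, its index is at most that of $a_k$. By (12), the index of $a_k$ is at most $\hat w_{k,a_k}/((1-1/n)d_{k,a_k})$. So at the moment of selection,
$$w_{k,a}M_{k,a}\le\rho\,\gamma_k\big(\sqrt{I_{k,a}}+\sqrt\beta\big)^2.\tag{16}$$

We first check that the block is not abandoned. By (iv), $d_{k,0}$ and $d_{k,1}$ are at least $2/n^2$. Also $w_{k,\ell}\ge w_{k,1}$ for every opponent $\ell$. Hence $\gamma_k/w_{k,a}\le n^2/2$ for every test $a$. At a selection, (3) gives $I_{k,a}\le3B$, and we have $\beta\le B$. So (16) yields $M_{k,a}\le40n^2B<N$.

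Let $D_k\le2B$ be the increase of $V_k$ in this block through epoch $J$. Let $I^-_{k,a}$ be the value of $I_{k,a}$ just before the last test of arm $k$ in this period. By (3),
$$\sum_aI^-_{k,a}\le D_k+22K\lambda.$$
Apply (16) at the last use of each test. Since each $I_{k,a}$ is nondecreasing, the total price of the tests of arm $k$ is at most
$$K+\rho\gamma_k\sum_a\Big(\sqrt{I^-_{k,a}}+\sqrt\beta\Big)^2\le K+\rho\gamma_k\Big(\sqrt{D_k+22K\lambda}+\sqrt{K\beta}\Big)^2,$$
by Minkowski's inequality. Because $\lambda\sqrt K\le\sqrt B$, the last square is at most
$$\big(\sqrt{D_k}+16\lambda\sqrt K\big)^2\le D_k+C\lambda\sqrt{KB}.$$

Now sum over $k$, using (15), $\Gamma\le H$ and $K(K-1)\le H\sqrt{KB}$. The refutation queries cost at most
$$\sum_{k\ne1}\gamma_kD_k+CH\big(\zeta B+\lambda\sqrt{KB}\big).\tag{17}$$

**Step 7. Total cost of queries.** The non-exceptional runs of block $B$ have $\lambda\le\min\{C\Lambda,\sqrt{B/K}\}$ and $u\le B$. Hence $u+\lambda\sqrt{KB}\le C\psi(B)$. Their values of $\lambda$ grow geometrically, and at most one of them accepts.

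By (ii), Step 5 and (17), their expected total cost is at most
$$\sum_{k\ne1}\gamma_k\mathbb E[D_k]+CH\psi(B).$$
The increments $D_k$ are nonnegative in every block, clean or not. Over all blocks they sum to at most $\tau_J\le L+C\log(1+L)$. Adding (13), the expected cost of all queries is at most
$$\Gamma L+CH\psi(L).\tag{18}$$

**Step 8. Cost of the fallbacks.** Let $S$ be the number of queries through epoch $J$. Let $F$ be the last epoch $j\le J$ with $b_j=\bot$, or $0$ if there is none. Each fallback plays $U\le\min\{T,\ S+2^{F+1}\}$ rounds.

By (13), $\mathbb E[S]\le C+\sum_B2n_B^{13}$. Hence $\mathbb E\log(e+S)\le C\Lambda$ by Jensen's inequality.

If $B\ge CK\Lambda^2$ with $C$ large, the scale $n_B$ is admissible. By (iii) and Step 6, such a block outputs $\bot$ only if one of its runs is unclean. This has probability at most $CB^{-28}$. So
$$\mathbb E[F]\le CK\Lambda^2+\sum_BB\cdot CB^{-28}\le CK\Lambda^2.$$

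Using $\min\{x,y\}\le\sqrt{xy}$, we conclude that
$$\mathbb E\log(e+U)\le C\min\{L,K\Lambda^2\}\le C\min\{L,\Lambda\sqrt{KL}\}\le C\psi(L).$$
By (2), the weighted regret of the two fallbacks is at most $CH\psi(L)$. Together with Step 2 and (18), this proves (5). The limit $\mathbb E[R_T]/\log T\to\Gamma$ then follows from Proposition 2.1.

**Step 9. Worst-case bound.** Every run in block $B$ makes at most $n^{13}\le2^{B/8}$ queries, and the scales grow at least geometrically. So on every sample path,
$$S\le\sum_{B<2J}2\cdot2^{B/8}\le CT^{1/4}.$$
Wrong exploitation costs $O(1)$ by Step 2, and the fallbacks cost at most $C\sqrt{KT}$ by (2). Hence $\mathbb E[R_T]\le C\sqrt{KT}$. ∎
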